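# The Longest Corrector Step for Skew-Symmetric Mixed Quasi Variational Inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far the step sizes can be enlarged in the forward-backward predictor-corrector method of Noor and Memon. The operator is partially relaxed strongly monotone with constant $\alpha$, the bifunction is skew-symmetric, and a solution and the resolvents are assumed to exist. Steps are measured in units of $1/(4\alpha)$, so that the classical bound is $2$. We prove that the method with predictor step $\beta$ and corrector step $\rho$ converges weakly on all such problems if and only if $(\beta-1)^2+(\rho-1)^2\le2$ and $(\beta,\rho)\ne(2,2)$. When the predictor is applied $k$ times with a fixed step $\beta\in(0,2)$, the longest corrector step that guarantees convergence has order $k^{2/5}$. For bifunctions that reduce to a lower semicontinuous convex function of the first argument, it is exactly $1+\sqrt{1+k\beta(2-\beta)}$. The divergent examples are linear and finite dimensional.

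**2020 Mathematics Subject Classification:** 49J40, 47H05, 65K15.

**Key words:** Variational inequalities, Predictor-corrector method, Skew-symmetric bifunction, Long steps, Lower bounds.

## 1. Introduction

Mixed quasi variational inequalities extend mixed variational inequalities by letting the nonsmooth term depend on the unknown solution. Noor and Memon [11] applied the auxiliary principle to these problems and obtained a predictor-corrector method. In the form of their Algorithms 3.2–3.4, it consists of two forward-backward steps, of sizes $\beta$ and $\rho$. Their analysis assumes a skew-symmetric bifunction, a partially relaxed strongly monotone operator with constant $\alpha$, and $\rho<1/(2\alpha)$. In units of $1/(4\alpha)$, this is the classical bound $\rho<2$ for forward-backward splitting [2]. A constant step cannot exceed $2$. A short predictor, however, might compensate for a long corrector, and several predictors might compensate for a very long one.

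Such compensation is well understood when the operator is the gradient of a convex function; see Grimmer [7], Altschuler and Parrilo [1], Bok and Altschuler [3], and Jeong and Hong [10]. Those arguments use the values of that function. For general cocoercive operators, steps up to $4$ are possible if the method is modified by under-relaxation; see Giselsson [6] and the references therein. Sharp parameter ranges for other splitting methods are studied in [13, 14]. We are not aware of an earlier determination of the range of periodic steps for the unmodified method with a general cocoercive operator.

In this paper, we first find this range for the two-step method. Under the hypotheses of Section 2, it consists of the positive pairs in the closed disc circumscribed about the classical square $(0,2)^2$, with the corner $(2,2)$ removed. We then allow $k$ predictor steps in $(0,2)$. For mixed variational inequalities, the disc becomes a ball, and the corrector can have length of order $k^{1/2}$. Our main result is that this fails for mixed *quasi* variational inequalities. Whatever the predictor steps in $(0,2]$, a bilinear skew-symmetric bifunction can cause divergence once $\rho$ exceeds a constant multiple of $k^{2/5}$. A matching convergence theorem for equal predictor steps shows that the exponent $2/5$ is exact.

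Several of our tools are classical. Monotonicity of residuals was used by Brézis and Lions [4]. Testing a step sequence on a disc of complex scalars is standard for Runge–Kutta methods [9]. Comparing an orbit with its own time shifts is the idea behind the multipliers of Zames and Falb [15].

## 2. Preliminaries

Throughout, $H$ is a real Hilbert space. Given $T:H\to H$ and $\varphi:H\times H\to\mathbb R\cup\{+\infty\}$, the mixed quasi variational inequality asks for $u\in H$ with $\varphi(u,u)<\infty$ and

$$\langle Tu,v-u\rangle+\varphi(v,u)-\varphi(u,u)\ge0\qquad\text{for all }v\in H.\tag{2.1}$$

The general problem of [11] contains a further operator $g$, which is invertible in their convergence theorem. The substitution $x=g(u)$ reduces that problem to (2.1) with operator $T\circ g^{-1}$, so our results apply to the sequence $g(u_n)$.

Let $Au$ be the subdifferential of $\varphi(\cdot,u)$ at $u$, taken to be empty if $\varphi(u,u)=\infty$. Then (2.1) is the inclusion $0\in Tu+Au$.

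### 2.1. Special Cases

If $\varphi(v,u)=f(v)$, where $f$ is proper, convex and lower semicontinuous, then $A=\partial f$ and (2.1) is the mixed variational inequality

$$\langle Tu,v-u\rangle+f(v)-f(u)\ge0\qquad\text{for all }v\in H.\tag{2.2}$$

Indicator functions give classical variational inequalities and complementarity problems.

If $H$ is finite dimensional, $T$ is linear and $\varphi(v,u)=\langle Au,v\rangle$ for a matrix $A=-A^*$, then (2.1) is the linear equation

$$(T+A)u=0.\tag{2.3}$$

All our divergent examples have this form.

We use the following standard form of Opial's lemma [12]; see also [2].

**Lemma 2.1.** *Let $F:H\to H$ be nonexpansive and have a fixed point. Suppose that $u_n-Fu_n\to0$ and that $\|u_n-\bar u\|$ converges for every fixed point $\bar u$. Then $u_n$ converges weakly to a fixed point of $F$.*

**Definition 2.1.** The operator $T$ is *partially relaxed strongly monotone* with constant $\alpha>0$ if
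$$\langle Tu-Tv,z-v\rangle\ge-\alpha\|u-z\|^2\qquad\text{for all }u,v,z\in H.$$

Minimizing over $z$ shows that this is equivalent to cocoercivity with constant $\mu=1/(4\alpha)$. Multiplying $T$ and $\varphi$ by $\mu$ and dividing all steps by $\mu$ leaves the iterates unchanged. We therefore take $\mu=1$, that is,

$$\langle Tu-Tv,u-v\rangle\ge\|Tu-Tv\|^2.\tag{2.4}$$

**Definition 2.2.** The bifunction $\varphi$ is *skew-symmetric* if $\varphi(u,v)+\varphi(v,u)\le\varphi(u,u)+\varphi(v,v)$ for all $u,v\in H$.

Adding two subgradient inequalities shows that $A$ is then monotone.

**Definition 2.3.** Problem (2.1) is *admissible* if it has a solution, (2.4) holds, $\varphi$ is skew-symmetric, and $I+hA$ is onto for every $h>0$.

The last condition makes the resolvents, and hence the method, well defined. The conditions on $\varphi$ and $A$ hold automatically for (2.2) and (2.3).

We write $X\lesssim Y$ or $X=O(Y)$ for bounds with an absolute constant.

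## 3. Main Results

For $u\in H$ and $h>0$, let $F_hu$ be the unique solution $w$ of the auxiliary problem
$$\langle hTu+w-u,v-w\rangle+h\varphi(v,w)-h\varphi(w,w)\ge0\qquad\text{for all }v\in H.$$
Thus $F_h=(I+hA)^{-1}(I-hT)$, and the fixed points of $F_h$ are the solutions of (2.1).

**Algorithm 3.1.** Given positive steps $\beta_1,\dots,\beta_k,\rho$ and $u_0\in H$, compute
$$w_n=F_{\beta_k}\cdots F_{\beta_1}u_n,\qquad u_{n+1}=F_\rho w_n,\qquad n=0,1,2,\dots$$

For $k=1$ this is the method of [11, Algorithms 3.2 and 3.3]. Formula (3.2) of [11] is printed with the corrector centered at $u_n$ instead of $w_n$; we do not consider that variant.

We say that the method *converges* on a problem if, for every $u_0$, the sequence $u_n$ converges weakly to a solution. Norm convergence can fail in infinite dimensions even when $T=0$ [8].

In each proof we fix a solution $\bar u$ and replace $T$ and $A$ by $T(\bar u+\cdot)-T\bar u$ and $A(\bar u+\cdot)+T\bar u$. This translates the iterates by $-\bar u$ and gives $T0=0$ and $0\in A0$. Put
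$$\sigma(u)=\langle Tu,u\rangle-\|Tu\|^2\ge0.$$

**Lemma 3.2.** *For an admissible problem, write $u^+=F_hu=u-hd$, where $d=Tu+a^+$ and $a^+\in Au^+$.*

*(a) We have*
$$\|u\|^2-\|u^+\|^2=h(2-h)\|Tu\|^2+h^2\|a^+\|^2+2h\sigma(u)+2h\langle a^+,u^+\rangle,\tag{3.1}$$
*and the last two terms are nonnegative.*

*(b) Put $v(x)=x-F_hx$ and $p(x)=Tx-\frac12v(x)$. For all $x,y\in H$,*
$$\|x-y\|^2-\|F_hx-F_hy\|^2\ge2h\|p(x)-p(y)\|^2+\Big(1-\frac h2\Big)\|v(x)-v(y)\|^2.\tag{3.2}$$

*(c) If $a\in Au$, then $\|d\|\le\|Tu+a\|$. Moreover,*
$$\|Tu^++a^+\|^2\le\|d\|^2-(2/h-1)\|Tu-Tu^+\|^2.$$

*(d) Fix $h$ and let $u$ run through a bounded sequence along which $a^+$, $Tu-Tu^+$, $\sigma(u)$ and $\sigma(u^+)$ tend to zero. Then $d\to0$.*

*Proof.* For (a), take squared norms in $u-hTu=u^++ha^+$. Apply the same calculation to the difference of two steps, with $t=Tx-Ty$ and $v=v(x)-v(y)$. It shows that the left side of (3.2) is at least
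$$h(2-h)\|t\|^2+\|v-ht\|^2=2h\|t\|^2-2h\langle t,v\rangle+\|v\|^2,\tag{3.3}$$
which equals the right side of (3.2).

Monotonicity of $A$ gives $\langle Tu+a-d,d\rangle\ge0$, which proves the first part of (c). With $\Delta=Tu-Tu^+$, we have $Tu^++a^+=d-\Delta$ and $h\langle\Delta,d\rangle\ge\|\Delta\|^2$, which proves the second part. Finally, (d) follows from
$$\sigma(u)-\sigma(u^+)=h\|d\|^2-h\langle a^+,d\rangle+\langle\Delta,u^+-Tu-Tu^+\rangle.\qquad\square$$

By (3.2), $F_h$ is nonexpansive for $h\le2$. If all $\beta_j<2$ and $\rho\le2$, then (3.2) with $y=0$ and Lemma 2.1 give convergence. We call this the *classical case*.

**Lemma 3.3.** *If $\rho(\rho-2)>\sum_j\beta_j(2-\beta_j)$, then Algorithm 3.1 has an exponentially growing orbit on an admissible problem (2.3) in $\mathbb R^2$ with $A=0$.*

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$. Let $T$ be multiplication by a number $\tau$ with $\operatorname{Re}\tau=|\tau|^2=x\in(0,1)$. Then (2.4) holds and $|1-h\tau|^2=1-h(2-h)x$. One iteration multiplies $|u_n|^2$ by a polynomial in $x$ whose value at $0$ is $1$ and whose derivative there is positive. Take $x$ small. $\square$

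We can now determine the exact range of the two-step method.

**Theorem 3.4.** *Let $k=1$ and $\beta_1=\beta$. Algorithm 3.1 converges on every admissible problem if and only if*
$$(\beta-1)^2+(\rho-1)^2\le2\quad\text{and}\quad(\beta,\rho)\ne(2,2).$$
*In particular, the largest such $\rho$ is $1+\sqrt2$, attained at $\beta=1$.*

*Proof.* The inequality is equivalent to $\beta(2-\beta)+\rho(2-\rho)\ge0$, so it is necessary by Lemma 3.3. If $\beta=\rho=2$, $T=I$ and $\varphi=0$, then $u_n=u_0$ for all $n$, although the only solution is $0$.

For sufficiency, suppose first that $\beta<2$. Let $a_n\in Aw_n$ and $b_{n+1}\in Au_{n+1}$ be the elements produced by the two steps. Put $d_n=Tu_n+a_n$ and $\Delta_n=Tu_n-Tw_n$. Expansion gives
$$\begin{aligned}&\beta(2-\beta)\big(\|Tu_n\|^2-\|Tw_n\|^2\big)+\beta^2\|a_n\|^2\\&\qquad=\|\beta a_n-(2-\beta)\Delta_n\|^2+2(2-\beta)\big(\beta\langle\Delta_n,d_n\rangle-\|\Delta_n\|^2\big).\end{aligned}$$
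The last term is nonnegative by (2.4). Adding (3.1) for the two steps and using $\rho(2-\rho)\ge-\beta(2-\beta)$, we obtain
$$\|u_n\|^2-\|u_{n+1}\|^2\ge\|\beta a_n-(2-\beta)\Delta_n\|^2+\rho^2\|b_{n+1}\|^2+2\beta\sigma(u_n)+2\rho\sigma(w_n).$$
Hence $\|u_n\|$ converges, $d_n$ is bounded, and each term on the right tends to zero.

Monotonicity of $A$ gives $\langle a_n,d_n\rangle\le\langle b_n,d_n\rangle=o(1)$. Therefore
$$(2-\beta)\|\Delta_n\|^2\le\beta(2-\beta)\langle\Delta_n,d_n\rangle=\beta^2\langle a_n,d_n\rangle+o(1)\le o(1).$$
Thus $\Delta_n\to0$, and then $a_n\to0$. Lemma 3.2(d) gives $u_n-F_\beta u_n\to0$. Since $\bar u$ was an arbitrary solution, Lemma 2.1 applies.

If $\beta\ge2$, then $\rho<2$. The same argument, applied to $w_{n+1}=F_\beta F_\rho w_n$, shows that $w_n$ converges weakly to a solution and that $w_n-u_{n+1}\to0$. $\square$

For mixed variational inequalities, Lemma 3.3 remains the only obstruction for every $k$.

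**Theorem 3.5.** *Let $\beta_1,\dots,\beta_k\in(0,2)$. Algorithm 3.1 converges on every admissible problem of the form (2.2) if and only if*
$$\rho(\rho-2)\le\sum_{j=1}^k\beta_j(2-\beta_j).\tag{3.4}$$

*Proof.* By Lemma 3.3 and the classical case, it suffices to prove convergence when $\rho>2$ and (3.4) holds. Our normalization replaces $f$ by $f(\bar u+\cdot)-f(\bar u)+\langle T\bar u,\cdot\rangle$, so $f\ge0=f(0)$. Put $V(u)=\|u\|^2+4f(u)$.

Consider a step of size $h$ from a point $u$ with $a\in\partial f(u)$, and let $r=Tu+a$. After the first step, such an $a$ is always supplied by the preceding step. Substituting $Tu=d-a^+$ and $\langle a^+,u^+\rangle\ge f(u^+)$ into (3.1) gives
$$\|u\|^2-\|u^+\|^2\ge h(2-h)X+2h\big(\|a^+\|^2+\sigma(u)+f(u^+)\big),$$
where
$$X=\|d\|^2-2\langle a^+,d\rangle=\|r\|^2-\|r-d\|^2-2\langle a,d\rangle.$$
By convexity, $h\langle a^+,d\rangle\le f(u)-f(u^+)\le h\langle a,d\rangle$. Hence
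$$\|d\|^2\le X+\frac2h\big(f(u)-f(u^+)\big)\le\|r\|^2.$$
Using the left inequality for $h\le2$ and the right one for $h>2$, we get
$$V(u)-V(u^+)\ge2h\big(\|a^+\|^2+\sigma(u)+f(u)\big)+\begin{cases}h(2-h)\|d\|^2,&h\le2,\\h(2-h)\|r\|^2,&h>2.\end{cases}\tag{3.5}$$

For $n\ge1$, let $x_0=u_n,\ x_1,\dots,x_k=w_n,\ x_{k+1}=u_{n+1}$ be the points of one iteration. Let $h_j$, $d_j$ and $a_j\in\partial f(x_j)$ belong to the step from $x_{j-1}$ to $x_j$, and put $r=Tx_k+a_k$. Lemma 3.2(c) gives $\|d_1\|\ge\dots\ge\|d_k\|\ge\|r\|$. By (3.4) and (3.5),
$$\begin{aligned}V(u_n)-V(u_{n+1})\ge{}&\sum_{j=1}^k\beta_j(2-\beta_j)\big(\|d_j\|^2-\|r\|^2\big)\\&+\sum_{j=1}^{k+1}2h_j\big(\|a_j\|^2+\sigma(x_{j-1})+f(x_{j-1})\big).\end{aligned}$$
So $V(u_n)$ converges, and all these nonnegative terms tend to zero as $n\to\infty$. In particular $f(u_n)\to0$, so $\|u_n\|$ converges.

Since $\|d_k\|^2-\|r\|^2\to0$, Lemma 3.2(c) gives $Tx_{k-1}-Tx_k\to0$, and Lemma 3.2(d) gives $d_k\to0$. Hence $r\to0$ and $d_1\to0$. Apply Lemma 2.1 to $F_{\beta_1}$. $\square$

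Theorems 3.4 and 3.5 suggest that (3.4) might suffice for all admissible problems. The next theorem shows that it does not. In the example, the predictors carry a wave packet around a circle, and the packet meets the range of $T$ only briefly. The predictors therefore lose little energy, while the corrector always acts during the meeting.

**Theorem 3.6.** *There is an absolute constant $C$ with the following property. If $\beta_1,\dots,\beta_k\in(0,2]$ and*
$$\rho\ge C\Big(1+\sum_{j=1}^k\beta_j^2\Big)^{2/5},$$
*then Algorithm 3.1 has an exponentially growing orbit on an admissible problem (2.3) in which $T$ has rank two.*

*Proof.* We choose a constant $K\ge4\pi$, and then $C\ge4K^2$, at the end. The implied constants below do not depend on them. Put
$$S=1+\sum_j\beta_j^2,\qquad\theta_j=\beta_1+\dots+\beta_j,\qquad\theta_0=0,\qquad\Lambda=\theta_k+\rho.$$
By Lemma 3.3 we may assume (3.4), which implies $\Lambda\ge\rho^2/2$.

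*Step 1: The problem.* Let $s=1/\rho$, $N=\lceil K\rho^{-3/2}\Lambda/(2\pi)\rceil$ and $\nu=2\pi N/\Lambda$. Then
$$K\rho^{-3/2}\le\nu\le2K\rho^{-3/2},\qquad s^2\le\nu,\qquad\rho\nu\le1.\tag{3.6}$$
Take $H=\mathbb C^N$ with the real inner product $\operatorname{Re}x^*y$. Define
$$M=\frac{i\nu}N\operatorname{diag}(1,\dots,N),\qquad\psi=\frac1{\sqrt N}(1,\dots,1)^{\top},\qquad P=\psi\psi^*,$$
$$T=\frac{is}{1+is}P,\qquad A=M-isP.$$
Then $A^*=-A$, the operator $T$ has real rank two, and (2.4) holds with equality. So the problem is admissible. Also,
$$e^{\Lambda M}=I,\qquad\|M\|=\nu,\qquad T-isP=-isT.$$
It follows that $\|T+A-M\|\le s^2$. Since $\|(I+hA)^{-1}\|\le1$, we have
$$I-F_h=h(I+hA)^{-1}(T+A),\qquad\|I-F_h\|\le2h\nu.\tag{3.7}$$

*Step 2: The predictors.* Let $\|x_0\|=1$ and $x_j=F_{\beta_j}x_{j-1}$, so that $\|x_j\|\le1$. Put
$$v_j=x_{j-1}-x_j,\qquad p_j=Tx_{j-1}-\tfrac12v_j,\qquad\eta=\|e^{\theta_kM}x_k-x_0\|.$$
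By (3.2) with $y=0$,
$$\sum_j\beta_j\|p_j\|^2\le\tfrac12(1-\|x_k\|^2)\le\eta.$$
The equation $(I+\beta_jA)x_j=(I-\beta_jT)x_{j-1}$ can be written as
$$(I+\beta_jM)x_j=x_{j-1}+\beta_j\gamma_j\psi,\qquad\text{where }\gamma_j\psi=is(Tx_{j-1}-Pv_j).$$
By (3.7), $|\gamma_j|\le s(\|p_j\|+3\beta_j\nu)$. Hence
$$\sum_j\beta_j|\gamma_j|^2\lesssim s^2(\eta+S\nu^2).\tag{3.8}$$
In the $j$th equation, replace $I+\beta_jM$ by $e^{\beta_jM}$, with an error of at most $\beta_j^2\nu^2/2$. Multiplying by the unitary matrix $e^{\theta_{j-1}M}$ and summing, we obtain
$$\eta\le\Big\|\sum_j\beta_j\gamma_je^{\theta_{j-1}M}\psi\Big\|+S\nu^2.\tag{3.9}$$

We estimate this sum by Gallagher's argument [5]. For a unit vector $y$, let $\chi(\theta)=y^*e^{\theta M}\psi$. By Parseval's identity,
$$\int_0^\Lambda|\chi|^2=\frac{2\pi}\nu,\qquad\int_0^\Lambda|\chi'|^2\le2\pi\nu.$$
For $\theta\in[\theta_{j-1},\theta_j]$ we have $|\chi(\theta_{j-1})|^2\le|\chi(\theta)|^2+2\int_{\theta_{j-1}}^{\theta_j}|\chi\chi'|$. Integrating, summing and using $\beta_j\le2$ gives
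$$\sum_j\beta_j|\chi(\theta_{j-1})|^2\le\int_0^\Lambda\big(|\chi|^2+4|\chi\chi'|\big)\lesssim\frac1\nu.$$
The Cauchy–Schwarz inequality, (3.8) and (3.9) now yield
$$\eta\lesssim s\nu^{-1/2}(\eta+S\nu^2)^{1/2}+S\nu^2.$$
Thus $\eta\lesssim s^2/\nu+S\nu^2$. Since $x_0$ was arbitrary and $e^{-\theta_kM}=e^{\rho M}$, we have, in operator norm,
$$F_{\beta_k}\cdots F_{\beta_1}=I+\rho M+O\big(\rho^2\nu^2+s^2/\nu+S\nu^2\big).\tag{3.10}$$

*Step 3: The corrector.* We have $I+\rho A=I-iP+\rho M$. The inverses of $I+\rho A$ and $I-iP$ have norm at most one, so they differ by at most $\rho\nu$. Moreover, $(I-iP)^{-1}=I-\frac{1-i}2P$. By (3.7),
$$F_\rho=I-\rho M+\rho\nu Z+O(\rho^2\nu^2+s),\qquad Z=\frac{1-i}{2\nu}PM.$$
Combining this with (3.10) and $\|F_\rho-I\|\le2\rho\nu\le2$, we get
$$F_\rho F_{\beta_k}\cdots F_{\beta_1}=I+\rho\nu(Z+W),$$
where, by (3.6) and $\rho\ge CS^{2/5}$,
$$\|W\|\lesssim\rho\nu+\frac1{\rho^2\nu}+\frac1{\rho^3\nu^2}+\frac{S\nu}\rho\lesssim KC^{-1/2}+K^{-2}.$$
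Choose $K$, and then $C$, so large that $\|W\|<1/72$.

*Step 4: An unstable eigenvalue.* The matrix $Z$ has complex rank one, norm at most one, and trace $\lambda=(1+i)(N+1)/(4N)$. In particular $\operatorname{Re}\lambda>1/4$. On the circle $|z-\lambda|=1/8$, the resolvent
$$(zI-Z)^{-1}=\frac1z\Big(I+\frac Z{z-\lambda}\Big)$$
has norm at most $72$. Therefore no eigenvalue of $Z+tW$, $0\le t\le1$, lies on this circle. By continuity, $Z+W$ has an eigenvalue $z$ inside it, and $\operatorname{Re}z>0$. The iteration matrix has the eigenvalue $1+\rho\nu z$, of modulus greater than one. Take $u_0$ to be a corresponding eigenvector. $\square$

We now show that the exponent $2/5$ cannot be lowered. The proof does not show that the distance to a solution decreases at every iteration. It bounds the total effect of all the correctors at once.

**Theorem 3.7.** *There is an absolute constant $c>0$ with the following property. If $\beta_1=\dots=\beta_k=\beta\in(0,2)$ and*
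$$0<\rho\le\max\Big\{2,\ c\big(k\beta^2(2-\beta)\big)^{2/5}\Big\},$$
*then Algorithm 3.1 converges on every admissible problem.*

*Proof.* We may assume $\rho>2$. Put $F=F_\beta$, $\varepsilon=1-\beta/2$ and $B=k\beta^2\varepsilon$. For small $c$ we have
$$\max\{100,\rho\}\le B\le\min\{k,k\beta\}.$$

*Step 1: Notation and first estimates.* List the inputs of all predictor steps in one sequence,
$$z_{nk+i}=F^iu_n,\qquad0\le i<k.$$
The $k$ indices with the same $n$ form a *block*. Put
$$v_j=z_j-Fz_j,\qquad p_j=Tz_j-\tfrac12v_j,\qquad e_j=z_j-Fz_{j-1}\quad(j\ge1).$$
Thus $e_{nk}=u_n-w_{n-1}$, and $e_j=0$ unless $k$ divides $j$. For $m\ge1$, (3.2) gives
$$\begin{aligned}\delta_j^m&:=\|z_{j+m}-z_j\|^2-\|Fz_{j+m}-Fz_j\|^2\\&\ge2\beta\|p_{j+m}-p_j\|^2+\varepsilon\|v_{j+m}-v_j\|^2.\end{aligned}\tag{3.11}$$

We may assume $u_0\ne0$. Fix $N\ge2$ and set
$$Y=\|u_0\|^2+\frac1B\sum_{j<Nk}\big(2\beta\|p_j\|^2+\varepsilon\|v_j\|^2\big).$$
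We shall bound $Y$ independently of $N$. Note that $\sum_{j<Nk}\|v_j\|^2\le k\beta^2Y$.

If $j$ and $j+1$ lie in one block, then $\delta_j^1=\|v_j\|^2-\|v_{j+1}\|^2$. So $\|v_j\|$ is nonincreasing in each block, and
$$\sum_{n<N}\|v_{nk+i}\|^2\le4\beta^2Y\qquad(k/4\le i<k).\tag{3.12}$$
Telescoping (3.11) with $m=1$ now gives
$$\sum_{n<N}\ \sum_{k/4\le i<k-1}\|p_{nk+i+1}-p_{nk+i}\|^2\le2\beta Y.\tag{3.13}$$
By Lemma 3.2(c), $\|e_{nk}\|\le(\rho/\beta)\|v_{nk-1}\|$. Hence
$$\sum_{n=1}^N\|e_{nk}\|^2\le4\rho^2Y.\tag{3.14}$$

*Step 2: Comparison with time shifts.* For $1\le m\le k/2$, put
$$E_m=\sum_{j=0}^{Nk-1-m}\delta_j^m,\qquad\omega_m=1+\frac{m^2}{k\varepsilon}.$$
We claim that
$$E_m\lesssim\omega_m\rho^2Y.\tag{3.15}$$
Fix $m$, and write
$$D_j=z_{j+m}-z_j,\qquad q_j=z_j-2z_{j+m}+z_{j+2m},\qquad Q_m=\sum_{n=1}^{N-1}\|q_{nk-m}\|^2.$$
Telescoping the definition of $\delta_j^m$ gives
$$E_m\le\|D_0\|^2+\sum_{j=1}^{Nk-1-m}\big(\|D_j\|^2-\|D_j-e_{j+m}+e_j\|^2\big).$$
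Only the indices $j=nk-m$ and $j=nk$, with $1\le n<N$, contribute. For each $n$, these two terms add up to $-2\langle e_{nk},q_{nk-m}\rangle-2\|e_{nk}\|^2$. Since $\|D_0\|\le2\|u_0\|$, (3.14) yields
$$E_m\le4Y+4\rho\sqrt{YQ_m}.\tag{3.16}$$

We estimate $Q_m$ in two ways. First,
$$\|q_{nk-m}\|\le\|e_{nk}\|+\sum_{j=nk-m}^{nk+m-1}\|v_j\|.$$
This gives $Q_m\lesssim k^2Y$, and so $E_m\lesssim\rho kY$. If $m>k/4$, then $\omega_m\ge k/16$ and (3.15) follows.

Now let $m\le k/4$ and $1\le n<N$, and let $J$ be the block $\{(n-1)k,\dots,nk-1\}$. At least $k/2$ indices $j\in J$ satisfy $j+2m<nk$. For these,
$$\|q_j\|^2=\Big\|\sum_{i=j}^{j+m-1}(v_{i+m}-v_i)\Big\|^2\le\frac m\varepsilon\sum_{i=j}^{j+m-1}\delta_i^m.$$
By averaging, one of them satisfies
$$\|q_j\|^2\le\frac{2m^2}{k\varepsilon}\sum_{i\in J}\delta_i^m.$$

We carry this estimate forward to the index $nk-m$. The identity
$$\|x-2y+z\|^2=2\|x-y\|^2+2\|y-z\|^2-\|x-z\|^2$$
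and the nonexpansiveness of $F$ give
$$\|Fz_i-2Fz_{i+m}+Fz_{i+2m}\|^2\le\|q_i\|^2+\delta_i^{2m}.$$
The vector on the left differs from $q_{i+1}$ by $e_{i+1}-2e_{i+1+m}+e_{i+1+2m}$. For $j\le i<nk-m$, the norms of these differences add up to at most $3\|e_{nk}\|$. We also have $\sqrt{(a+b)^2+\delta}\le a+\sqrt{b^2+\delta}$ for $a,b,\delta\ge0$. Induction on $i$ therefore gives
$$\|q_{nk-m}\|\le\|q_j\|+3\|e_{nk}\|+\Big(\sum_{i\in J}\delta_i^{2m}\Big)^{1/2}.$$
Squaring and summing over $n$, we obtain
$$Q_m\lesssim\omega_mE_m+E_{2m}+\rho^2Y\qquad(m\le k/4).\tag{3.17}$$

Let $R$ be the maximum of $E_m/(\omega_m\rho^2Y)$ over $1\le m\le k/2$. Since $\omega_{2m}\le4\omega_m$, (3.17) gives $Q_m\lesssim\omega_m^2(R+1)\rho^2Y$ for $m\le k/4$. By (3.16) and the bound already proved for $m>k/4$, we have $R\lesssim\sqrt{R+1}$. Thus $R\lesssim1$, which is (3.15).

*Step 3: The size of $T$ before a corrector.* We claim that
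$$\sum_{n<N}\|Tw_n\|^2\lesssim\rho Y.\tag{3.18}$$
Let $\mathcal I=\{nk+i:0\le n<N,\ k/2\le i<k\}$. For a sequence $\xi$ in $H$, put $|\xi|^2=\sum_{j\in\mathcal I}\|\xi_j\|^2$ and $(\nabla\xi)_j=\xi_j-\xi_{j-1}$. Then
$$\sum_{n=1}^N\|\xi_{nk-1}\|^2\lesssim k^{-1}|\xi|^2+|\xi|\,|\nabla\xi|.\tag{3.19}$$
Indeed, for $j\in\mathcal I$ in the block ending at $nk-1$,
$$\|\xi_{nk-1}\|^2\le\|\xi_j\|^2+\sum_{i=j+1}^{nk-1}\|\xi_i-\xi_{i-1}\|\big(\|\xi_i\|+\|\xi_{i-1}\|\big).$$
To obtain (3.19), average over $j$, sum over $n$ and apply the Cauchy–Schwarz inequality.

Let $\ell=\lfloor\sqrt{k\varepsilon}\rfloor$. Then $1\le\ell\le k/4-1$ and $\ell^2\ge B/(4\beta^2)$. By (3.15), $E_m\lesssim\rho^2Y$ for $m\le\ell$.

First take $\xi_j=p_j-p_{j-m}$ with $1\le m\le\ell$. By (3.11) and (3.13),
$$|\xi|^2\lesssim\rho^2Y/\beta,\qquad|\nabla\xi|^2\lesssim\beta Y.$$
Since $\rho\le k\beta$, the right side of (3.19) is $O(\rho Y)$.

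Next take $\xi_j=\bar p_j:=\ell^{-1}\sum_{m=0}^{\ell-1}p_{j-m}$. Then $(\nabla\xi)_j=(p_j-p_{j-\ell})/\ell$, so
$$|\xi|^2\le\frac{BY}{2\beta},\qquad|\nabla\xi|^2\lesssim\frac{\rho^2Y}{\beta\ell^2}\lesssim\frac{\rho^2\beta Y}B.$$
Since $B\le k\beta$, the right side of (3.19) is again $O(\rho Y)$.

Because $p_j=\bar p_j+\ell^{-1}\sum_{m=0}^{\ell-1}(p_j-p_{j-m})$, these two bounds give
$$\sum_{n=1}^N\|p_{nk-1}\|^2\lesssim\rho Y.$$
Finally, (2.4) at the points $z_{nk-1}$ and $w_{n-1}=Fz_{nk-1}$ says that $\|Tw_{n-1}-p_{nk-1}\|\le\frac12\|v_{nk-1}\|$. Together with (3.12), this proves (3.18).

*Step 4: Conclusion.* By (3.3) with $h=\rho$ and $y=0$,
$$\|u_n\|^2-\|w_{n-1}\|^2\le G_n:=2\rho\|Tw_{n-1}\|\,\|e_{nk}\|.$$
By (3.14) and (3.18), $\sum_{n=1}^NG_n\le C_1\rho^{5/2}Y$ for an absolute constant $C_1$. Summing (3.2) with $y=0$ over the predictor steps gives
$$B(Y-\|u_0\|^2)\le\sum_{n<N}\big(\|u_n\|^2-\|w_n\|^2\big)\le\|u_0\|^2+C_1\rho^{5/2}Y.$$
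We have $\rho^{5/2}\le2c^{5/2}B$. Choose $c$ so small that $C_1\rho^{5/2}\le B/2$. Then $Y\le4\|u_0\|^2$ for every $N$.

It follows that $u_n-Fu_n=v_{nk}\to0$ and $\sum_nG_n<\infty$. Since $\|u_n\|^2\le\|u_{n-1}\|^2+G_n$, the sequence $\|u_n\|$ converges. The solution $\bar u$ was arbitrary, so Lemma 2.1 completes the proof. $\square$

Theorems 3.5–3.7 give the following comparison.

**Corollary 3.8.** *Use $k$ equal predictor steps $\beta\in(0,2)$. Let $\rho_k(\beta)$ be the supremum of the corrector steps for which Algorithm 3.1 converges on every admissible problem (2.1). Then*
$$\big(1+k\beta^2(2-\beta)\big)^{2/5}\lesssim\rho_k(\beta)\lesssim(1+k\beta^2)^{2/5}.$$
*The corresponding supremum for admissible problems (2.2) is $1+\sqrt{1+k\beta(2-\beta)}$.*

For fixed $\beta$, the two thresholds have orders $k^{2/5}$ and $k^{1/2}$. For $\beta=k^{-1/2}$, the first stays bounded while the second grows like $k^{1/4}$. We have not determined the best constants in Theorems 3.6 and 3.7.
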